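# An Exact Convex Fixed Domain Formulation of Neumann Shape Optimization Problems in Dimension Three and Higher

Claude

*Autonomous unpublished manuscript*

**Summary.** We minimize an integral cost over all open subsets of a bounded Lipschitz domain in $\mathbb R^d$, the state being the solution of a coercive linear elliptic equation with homogeneous Neumann conditions. For one load and $d\ge3$, and more generally for $m$ loads and $d\ge 2m+1$, we determine all Young measure limits of the states and their gradients. They form a convex set described by explicit linear constraints. In these dimensions, for every cost of at most quadratic growth, convex or not, the design problem has the same value as a linear program on a fixed domain. For costs subquadratic in the gradient, we also obtain an exact dual problem of Hamilton–Jacobi type and a necessary and sufficient condition for global optimality. Exactness fails for suitable data whenever $2\le d\le 2m$.

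## 1 Introduction

Nonconvexity has been a basic obstacle in optimal design since the early stages of the theory, for which we refer to Pironneau [Pir84]. Fixed domain methods remove the variable geometry, but in general they leave the nonconvexity. For Neumann conditions, Neittaanmäki and Tiba [NT08] use a controllability argument to pass to a fixed domain, and propose evolutionary algorithms for the resulting problem. Gradients and first order necessary conditions were later obtained in the plane [MT22, Tib22]. Such results do not tell how far a design is from the global optimum. We show that, from dimension three on, there is a fixed domain formulation that is both convex and exact.

The problem under consideration is

$$\operatorname*{Min}_{\Omega\subset D\ \text{open}}\ J(\Omega)=\int_\Omega j(x,y,\nabla y)\,dx, \tag{1}$$

where $y=y_\Omega\in H^1(\Omega)$ solves

$$\int_\Omega\big[(\nabla y\,A):\nabla v+a_0\,y\cdot v\big]dx=\int_\Omega f\cdot v\,dx\qquad\forall v\in H^1(\Omega). \tag{2}$$

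Here $D\subset\mathbb R^d$ is a bounded connected Lipschitz open set. We allow $m$ loads: $f\in L^2(D)$, $y$ and $v$ take values in $\mathbb R^m$, and $\nabla y$ is an $m\times d$ matrix. The coefficients $A=(a_{ik})$ and $a_0$ are in $L^\infty(D)$, with $A\xi\cdot\xi\ge\alpha|\xi|^2$ and $a_0\ge\alpha>0$. If $m\ge2$, we assume that $A$ is symmetric. The model problem of [NT08] corresponds to $m=1$ and $j=j(x,y)$.

The integrand $j(x,t,p)$ is a Carathéodory function with

$$|j(x,t,p)|\le b(x)+C(|t|^2+|p|^2),\qquad b\in L^1(D). \tag{3}$$

For duality, we ask that for every $\varepsilon>0$ there are $b_\varepsilon\in L^1(D)$ and $C_\varepsilon$ such that

$$|j(x,t,p)|\le b_\varepsilon(x)+C_\varepsilon|t|^2+\varepsilon|p|^2. \tag{4}$$

Let $\mathcal T$ be the space of $C^1$ maps $\phi:\mathbb R^d\times\mathbb R^m\to\mathbb R^m$ with $\nabla_t\phi$ bounded and $|\phi|+|\nabla_x\phi|\le C(1+|t|)$. Let $\mathcal T_+$ consist of those which are monotone in $t$, that is, $(\nabla_t\phi)u\cdot u\ge0$ on $\bar D\times\mathbb R^m$ for all $u\in\mathbb R^m$. We put

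$$L\phi(x,t,p)=(pA):(\nabla_x\phi+\nabla_t\phi\;p)+(a_0t-f)\cdot\phi. \tag{5}$$

The choice $v=\phi(x,y(x))$ in (2) gives $\int_\Omega L\phi(x,y,\nabla y)\,dx=0$. These identities are linear in the distribution of $(x,y,\nabla y)$ and contain no boundary term. Our main result says that, for $d\ge2m+1$, they and the inclusion $\Omega\subset D$ are, up to approximation, the only restrictions on this distribution.

For example, if $m=1$, $d\ge3$, $A$ is symmetric and $j=j(x,t)$ satisfies (3), we obtain

$$\inf_\Omega J(\Omega)=\sup_{\phi\in\mathcal T,\ \partial_t\phi>0}\ \int_D\min\Big\{0,\ \inf_{t\in\mathbb R}\Big[j+(a_0t-f)\phi-\frac{A\nabla_x\phi\cdot\nabla_x\phi}{4\,\partial_t\phi}\Big]\Big\}dx. \tag{6}$$

The right-hand side is a concave maximization problem, with no unknown geometry and no state equation.

Convex formulations are classical for the compliance, see Kohn and Strang [KS86] and Bouchitté and Buttazzo [BB01]. For general costs, the relaxations by capacitary measures in the Dirichlet case [BD91] and by two-phase composites [All02] retain a state equation with unknown coefficients. Lagrangian lower bounds for design problems are studied in [AVB19, DCS24], but they need not be sharp. To our knowledge, no exact convex formulation of (1), (2) with a general cost was known.

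Several ingredients come from earlier work. Linear programs on occupation measures originate in optimal control [Vin93] and were applied to partial differential equations in [KHL22]. Korda and Ríos-Zertuche [KR22] proved their exactness for scalar variational problems on a given domain, under convexity in the gradient. Our inequality constraints resemble the entropy conditions of DiPerna [DiP85]. Interpenetrating periodic sets joined by thin bridges were studied by Khruslov [MK06] and Briane [Bri98]. A related closure theorem, for three-dimensional diffusion energies with unbounded conductivities, is due to Camar-Eddine and Seppecher [CS02].

Section 2 characterizes the attainable states, and Section 3 gives the convex formulation and the optimality criterion. Section 4 shows that the condition on the dimension is sharp. Brief Conclusions follow.

## 2 A Geometric Controllability Result

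Let $\mathcal Y$ be the set of nonnegative Borel measures $\mu$ on $D\times\mathbb R^m\times\mathbb R^{m\times d}$ whose $x$-marginal is at most $dx$ and whose second moment $|\mu|_2=\int(|t|^2+|p|^2)\,d\mu$ is finite. For $z\in H^1(\Omega)$, let $\mu_{\Omega,z}\in\mathcal Y$ be the image of $dx|_\Omega$ under $x\mapsto(x,z,\nabla z)$. We write $\mu_\Omega=\mu_{\Omega,y_\Omega}$, so that $J(\Omega)=\int j\,d\mu_\Omega$.

We say that $\mu_n\to\mu$ *weakly* if the integrals of bounded continuous functions converge, and *strongly* if moreover $|\mu_n|_2\to|\mu|_2$. Both convergences are metrizable. We use the following standard facts on Young measures [Val90]. Subsets of $\mathcal Y$ with bounded second moments are weakly relatively compact. Along a weakly convergent sequence, the integral of a Carathéodory function is lower semicontinuous if the function is nonnegative, and converges if the function is uniformly integrable. In particular, (3) implies that $\mu\mapsto\int j\,d\mu$ is strongly continuous.

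We define the convex sets

$$\mathcal M_0=\Big\{\mu\in\mathcal Y\ \Big|\ \int L\phi\,d\mu=0\ \ \forall\phi\in\mathcal T\Big\},\qquad
\mathcal M=\Big\{\mu\in\mathcal Y\ \Big|\ \int L\phi\,d\mu\le0\ \ \forall\phi\in\mathcal T_+\Big\}.$$

We have seen that $\mu_\Omega\in\mathcal M_0\subset\mathcal M$.

**Theorem 1.** *Let $d\ge2m+1$. The strong closure of $\{\mu_\Omega\mid\Omega\subset D\text{ open}\}$ is $\mathcal M_0$, and its weak closure is $\mathcal M$. The same holds if $\Omega$ is required to be smooth and connected, with $\bar\Omega\subset D$.*

This is an approximate controllability property, with the shape as the control. We shall approximate $\mu$ by finitely many weighted affine "sheets", separate the sheets by lamination, and reconnect them by thin networks. We begin with three lemmas valid in any dimension.

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The maps $\phi_0=t$ and $\phi_k=\chi(|t|/k)\,t$, $k\ge1$, belong to $\mathcal T_+$.

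**Lemma 1.** *Let $\mu_n\in\mathcal Y$ satisfy $\limsup_n\int L\phi_k\,d\mu_n\le0$ for every $k\ge0$. On a subsequence, $\mu_n\to\mu$ weakly, $\int j\,d\mu_n\to\int j\,d\mu$ for every $j$ satisfying (4), and $\int L\phi\,d\mu\le\liminf\int L\phi\,d\mu_n$ for every $\phi\in\mathcal T_+$.*

*Proof.* For $\phi\in\mathcal T_+$, the term $(pA):(\nabla_t\phi\,p)=(pAp^T):\nabla_t\phi$ is nonnegative, and the rest of $L\phi$ satisfies (4). Moreover,

$$L\phi_0\ge\alpha|p|^2+\frac\alpha2|t|^2-\frac{|f|^2}{2\alpha},\qquad L\phi_k\ge\frac\alpha2|t|^2\,1_{\{|t|\ge2k\}}-\frac{|f|^2}{2\alpha}\,1_{\{|f|>\alpha k/2\}}.$$

Hence $|\mu_n|_2$ is bounded and $|t|^2$ is uniformly integrable. So is every integrand satisfying (4), and the assertions follow. ∎

For $z\in H^1(\Omega)$, coercivity gives

$$\alpha\|z-y_\Omega\|_{H^1(\Omega)}\le\operatorname{res}(\Omega,z):=\sup_{\|v\|_{H^1(\Omega)}\le1}\int_\Omega\big[(\nabla z\,A):\nabla v+(a_0z-f)\cdot v\big]dx. \tag{7}$$

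Thus, if $\operatorname{res}(\Omega_n,z_n)\to0$, the sequences $\mu_{\Omega_n,z_n}$ and $\mu_{\Omega_n}$ have the same weak and strong limits.

**Lemma 2.** *Every $\mu_\Omega$ is a strong limit of measures $\mu_{\Omega_n}$ with $\Omega_n$ smooth, connected and $\bar\Omega_n\subset D$.*

*Proof.* Let open sets $\Omega_n$ increase to $\Omega$, and extend $y_{\Omega_n}$ and $\nabla y_{\Omega_n}$ by zero. Any weak limit point in $L^2(\Omega)$ has the form $(y,\nabla y)$ and solves (2). Taking the states as test functions shows that the energies converge. So the convergence holds in norm, and $\mu_{\Omega_n}\to\mu_\Omega$ strongly.

We may therefore assume that $\Omega$ is smooth and $\bar\Omega\subset D$. Extend $y_\Omega$ to $z\in H^1(D)$, and join the finitely many components of $\Omega$ by open sets $T_n\subset D$ with $|T_n|\to0$. Then $\operatorname{res}(\Omega\cup T_n,z)\to0$, so $\mu_{\Omega\cup T_n}\to\mu_\Omega$ strongly. Finally, exhaust $\Omega\cup T_n$ by smooth connected open sets. ∎

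Since the coefficients are only measurable, it is useful to treat the flux $\sigma\in\mathbb R^{m\times d}$ and the source $s\in\mathbb R^m$ as independent variables. A *flux measure* is a nonnegative measure $\lambda$ in the variables $(x,t,p,\sigma,s)$, with finite second moments and $x$-marginal at most $dx|_D$. Strong convergence is defined as before, and $\bar\lambda\in\mathcal Y$ denotes the $(x,t,p)$-marginal. For $\phi\in C_c^\infty(\mathbb R^d\times\mathbb R^m;\mathbb R^m)$, set

$$\langle R\lambda,\phi\rangle=\int\big[\sigma:\nabla_x\phi+(\sigma p^T):\nabla_t\phi+s\cdot\phi\big]d\lambda,$$

$$\mathcal E(\lambda)=\int\big(|\sigma-pA|^2+|s-a_0t+f|^2\big)d\lambda .$$

The functional $\mathcal E$ is strongly continuous, and $R$ commutes with convolution in $(x,t)$. The *lift* of $\mu\in\mathcal Y$ is the flux measure obtained by putting $\sigma=pA$ and $s=a_0t-f$. It satisfies $\mathcal E(\lambda)=0$ and $\langle R\lambda,\phi\rangle=\int L\phi\,d\mu$.

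As $D$ is Lipschitz, there is a field $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that $\Phi_\tau=\mathrm{id}+\tau V$ maps $\bar D$ into $D$ for small $\tau>0$. Let $\lambda^\tau$ be $1-C\tau$ times the image of $\lambda$ under

$$(x,t,p,\sigma,s)\mapsto\big(\Phi_\tau(x),\,t,\,p(\nabla\Phi_\tau)^{-1},\,\sigma(\nabla\Phi_\tau)^T,\,s\big).$$

We choose $C$ so that the $x$-marginal of $\lambda^\tau$ is at most $(1-\tau)dx$. The map preserves $\sigma p^T$, hence

$$\langle R\lambda^\tau,\phi\rangle=(1-C\tau)\,\langle R\lambda,\phi(\Phi_\tau(\cdot),\cdot)\rangle. \tag{8}$$

Below, $\omega(x,t)$ is a nonnegative mollifier of radius less than $\operatorname{dist}(\Phi_\tau(\bar D),\partial D)$. The flux measures $\lambda^\tau*\omega$ converge strongly to $\lambda$ as $\tau$ and this radius tend to zero.

**Lemma 3.** *For $\mu\in\mathcal M$, there are flux measures $\lambda_n$ with $R\lambda_n=0$, $\mathcal E(\lambda_n)\to0$ and $\bar\lambda_n\to\mu$ weakly.*

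*Proof.* Consider the maps $\phi=ct+\psi$ with $c\in\mathbb R$ and $\psi\in C_c^\infty$. The symmetric part of $\nabla_t\phi$ is continuous on the compact space $\bar D\times(\mathbb R^m\cup\{\infty\})$. If it is nonnegative there, then $-\int L\phi\,d\mu\ge0$. Thus $-\int L\phi\,d\mu$ depends only on this symmetric part. It defines a positive functional on a space of continuous symmetric matrix fields which contains the identity.

By the Krein extension theorem and the Riesz theorem, there is a finite measure $M$, with values in the positive semidefinite matrices, such that the lift $\lambda$ of $\mu$ satisfies

$$\langle R\lambda,\psi\rangle+\int_{\bar D\times\mathbb R^m}\nabla_t\psi:dM=0\qquad\forall\psi\in C_c^\infty. \tag{9}$$

Replace $\lambda$ by $\lambda^\tau*\omega$, and transport, multiply and convolve $M$ in the same way. By (8), the identity (9) is preserved. Now $M$ has a continuous density, supported over $D$, with $\sup_x\int\operatorname{tr}M\,dt<\infty$. Write $M=(\operatorname{tr}M)\sum_{k=1}^mu_k\otimes u_k$ with measurable vectors $u_k(x,t)$, $|u_k|\le1$.

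Let $\nu_n$ be the sum, over $k$ and both signs, of the images of the measure

$$\frac{\operatorname{tr}M\;dx\,dt}{2n^2(1+|t|)^2a_{11}(x)}$$

under $(x,t)\mapsto(x,t,p,pA(x),0)$, where $p=\pm n(1+|t|)\,u_k\otimes e_1$. The terms linear in $\sigma$ cancel, and $\langle R\nu_n,\psi\rangle=\int\nabla_t\psi:dM$. The $x$-marginal of $\nu_n$ is $O(n^{-2})dx$, and $\mathcal E(\nu_n)=O(n^{-2})$.

For large $n$, $\lambda^\tau*\omega+\nu_n$ is therefore a flux measure annihilated by $R$. A diagonal choice of $\tau$, $\omega$ and $n$ ends the proof. ∎

A *sheet system* $S$ consists of finitely many affine maps $y_i:\mathbb R^d\to\mathbb R^m$, nonnegative weights $\theta_i\in C_c(D)$ with $\sum_i\theta_i\le1$, constant matrices $\sigma_i$ and sources $s_i\in L^\infty(D)$. We associate with it the measure

$$\mu_S=\sum_i\theta_i(x)\,dx\otimes\delta_{(y_i(x),\nabla y_i)}\in\mathcal Y.$$

We call $S$ *$\gamma$-balanced* if there are nonnegative $\kappa_{ik}\in C_c(D)$, $i<k$, such that, for all $v_i\in H^1(D)$,

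$$\sum_i\int_D\theta_i\big(|\sigma_i-\nabla y_iA|^2+|s_i-a_0y_i+f|^2\big)dx\le\gamma^2, \tag{10}$$

$$\sum_{i<k}\int_D\kappa_{ik}|y_i-y_k|^2dx\le\gamma^2, \tag{11}$$

$$\Big|\sum_i\int_D\theta_i(\sigma_i:\nabla v_i+s_i\cdot v_i)\,dx\Big|^2\le\gamma^2\sum_{i<k}\int_D\kappa_{ik}|v_i-v_k|^2dx. \tag{12}$$

The $\kappa_{ik}$ will become the conductances of bridges between the sheets.

**Proposition 1.** *Let $\lambda$ be a flux measure with $R\lambda=0$ and $\mathcal E(\lambda)<\gamma^2$. Then $\bar\lambda$ is a strong limit of measures $\mu_S$ with $S$ $\gamma$-balanced.*

*Proof.* Each of the modifications below can be made arbitrarily small in the strong topology. In particular, the inequality $\mathcal E<\gamma^2$ is preserved. Fix $\tau$ and $\omega$, and then a small $\beta\in(0,\tau/4)$. For functions of $(x,t)$, put

$$\|\pi\|_*=\sup_x\int(1+|t|)\,|\pi(x,t)|\,dt.$$

*Step 1: truncation.* Let $\zeta_n(t)=1-\chi(|t|/n)$. Since $R\lambda^\tau=0$,

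$$\langle R(\zeta_n\lambda^\tau),\phi\rangle=-\int\phi\cdot(\sigma p^T\nabla\zeta_n)\,d\lambda^\tau .$$

As $(1+|t|)|\nabla\zeta_n|$ is bounded uniformly in $n$, we get

$$\|R(\zeta_n\lambda^\tau)*\omega\|_*\le C_\omega\int_{\{|t|\ge n\}}|\sigma||p|\,d\lambda^\tau\to0 .$$

Fix a large $n$ and restrict $\zeta_n\lambda^\tau$ to a large ball in $(p,\sigma,s)$. This changes $R(\zeta_n\lambda^\tau)*\omega$ by a uniformly small function supported in a fixed compact set. We obtain a compactly supported $\lambda'\le\lambda^\tau$ with $\|R\lambda'*\omega\|_*<\beta$. Put $\nu=\lambda'*\omega$.

*Step 2: spreading along affine graphs.* Let $\rho_h\ge0$ be a mollifier in $\mathbb R^d$ of radius $h$. For $w=(\xi,t,p,\sigma,s)$, define

$$y_w(x)=t+p(x-\xi),\qquad r_w(x)=s\,\rho_h(x-\xi)-\sigma\nabla\rho_h(x-\xi).$$

Let $P_h$ be the linear operation on measures that sends $\delta_w$ to $\rho_h(x-\xi)\,dx\otimes\delta_{(y_w(x),p,\sigma,s)}$. It commutes with translations in $(x,t)$. Hence

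$$\pi:=R(P_h\nu)=R(P_h\lambda')*\omega\to R\lambda'*\omega$$

uniformly as $h\to0$, with bounded supports. Fix $h$ so small that $\|\pi\|_*<\beta$ and that the $x$-marginal of $P_h\nu$ has compact support in $D$. This marginal is at most $(1-\tau)dx$.

Integration by parts gives $\langle R(P_h\delta_w),\phi\rangle=\int r_w\cdot\phi(x,y_w(x))\,dx$. Consequently, for every $x$ and every scalar $\psi\in C_c^\infty(\mathbb R^m)$,

$$\int r_w(x)\,\psi(y_w(x))\,d\nu(w)=\int\pi(x,t)\,\psi(t)\,dt. \tag{13}$$

*Step 3: discretization.* Choose $\eta\in(0,1)$ with $\eta\,|D|\max_{w\in\operatorname{supp}\nu}\|r_w\|_{L^1}\le\gamma^2$. Take finitely many smooth $\psi_k\ge0$, supported in balls $B(t_k,\eta)$, with $\sum\psi_k\le1$ everywhere and $\sum\psi_k=1$ at all points $y_w(x)$, $x\in\bar D$, $w\in\operatorname{supp}\nu$.

Approximate $\nu$ weakly by a finite sum $\sum c_i\delta_{w_i}$ of the same mass, with $c_i>0$ and $w_i\in\operatorname{supp}\nu$. Let $\xi_i,\sigma_i,s_i$ be the corresponding components of $w_i$. We obtain sheets $y_i=y_{w_i}$ with weights $\theta_i=c_i\rho_h(\cdot-\xi_i)$. Put

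$$q_{ik}=c_i\,r_{w_i}\,\psi_k(y_i),\qquad\pi_k=\sum_iq_{ik}.$$

As the discretization is refined, (13) shows that $\pi_k\to\int\pi\psi_k\,dt$ uniformly in $x$. Likewise, $\sum\theta_i$ converges uniformly to the density of the $x$-marginal of $P_h\nu$. We may therefore assume that

$$\sum_i\theta_i\le1-\frac\tau2,\qquad\sum_k(1+|t_k|)|\pi_k|\le2\beta\qquad\text{in }D. \tag{14}$$

We add the constant sheets $y_k'=t_k$, with

$$\theta_k'=\frac{|\pi_k|}{1+|t_k|},\qquad\sigma_k'=0,\qquad s_k'=-\frac{\pi_k}{\theta_k'}\quad(s_k'=0\text{ where }\pi_k=0).$$

By (14), the total weight is at most one. The new sheets contribute $O(\beta)$ to the mass, to the second moment and to the left-hand side of (10). The old ones contribute $\mathcal E(P_h\sum c_i\delta_{w_i})$ to (10), which is close to $\mathcal E(\lambda)$. Thus (10) holds and $\mu_S$ is close to $\bar\lambda$.

Between $y_i$ and $y_k'$ we use the conductance $|q_{ik}|/\eta$, and all other conductances are zero. We have $\eta\sum\int|q_{ik}|\le\gamma^2$, and $|y_i-t_k|\le\eta$ where $q_{ik}\ne0$. This gives (11). Since $\sum_kq_{ik}=c_ir_{w_i}$, the sum on the left of (12), taken over both families of sheets, equals

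$$\sum_{i,k}\int_Dq_{ik}\cdot(v_i-v_k')\,dx.$$

The Cauchy–Schwarz inequality gives (12). ∎

The next lemma is the only place where $d\ge2m+1$ is used in full.

**Lemma 4.** *Let $d\ge2m+1$ and let $S$ have $N$ sheets. There are pairwise disjoint open sets $E_1^n,\dots,E_N^n\subset D$ such that $1_{E_i^n}\to\theta_i$ weakly-star in $L^\infty(D)$ and*

$$\sum_i\ \sup_{\|v\|_{H^1(D)}\le1}\Big|\int_D(1_{E_i^n}-\theta_i)(\sigma_i:\nabla v+s_i\cdot v)\,dx\Big|\to0. \tag{15}$$

*Proof.* Add the void phase $\theta_0=1-\sum\theta_i$, with $\sigma_0=0$. Then $(\theta_0,\dots,\theta_N)$ takes values in the standard simplex. Consider the norm

$$\|\theta\|_\sigma=\sum_{i=0}^N\ \sup_{\|v\|_{H^1(D)}\le1}\Big(\Big|\int_D\theta_i\,\sigma_i:\nabla v\Big|+\Big|\int_D\theta_iv\Big|\Big),$$

which is dominated by the $L^2$ norm. We claim that, for measurable $U\subset D$ and constant $\theta$ in the simplex, $1_U\theta$ is a limit in this norm of functions that vanish outside $U$ and take only vertex values in $U$.

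We use induction on the number of nonzero entries of $\theta$, the case of one entry being trivial. If $\theta_i,\theta_k>0$, write $\theta=c\theta'+(1-c)\theta''$, where $\theta'$ and $\theta''$ are obtained by replacing $(\theta_i,\theta_k)$ with $(\theta_i+\theta_k,0)$ and $(0,\theta_i+\theta_k)$, respectively. Since $2m<d$, there is $\xi\ne0$ with $\sigma_i\xi=\sigma_k\xi=0$.

Let $O_n$ be the set where the fractional part of $n\,\xi\cdot x$ is less than $c$, and let $b_n=1_{O_n}-c$. Then

$$1_{U\cap O_n}\theta'+1_{U\setminus O_n}\theta''-1_U\theta=1_U\,b_n(\theta'-\theta'').$$

The fields $b_n\sigma_i$ and $b_n\sigma_k$ are divergence free. Hence, for $\zeta\in C_c^\infty(D)$,

$$\int_D\zeta b_n\,\sigma_i:\nabla v=-\int_Db_n(\sigma_i\nabla\zeta)\cdot v,$$

and similarly for $k$. As $b_n\to0$ weakly-star, the Rellich theorem gives $\|\zeta b_n(\theta'-\theta'')\|_\sigma\to0$. Approximating $1_U$ by $\zeta$ in $L^2$, we get the same with $1_U$ in place of $\zeta$. The induction hypothesis, applied on $U\cap O_n$ and $U\setminus O_n$, proves the claim.

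Now approximate the given weights by simple functions with values in the simplex, apply the claim, and approximate the resulting sets in measure by disjoint open sets. For bounded sequences, convergence in $\|\cdot\|_\sigma$ implies weak-star convergence. The terms of (15) containing $s_i$ then tend to zero by the Rellich theorem. ∎

**Proposition 2.** *Let $d\ge2m+1$ and let $S$ be $\gamma$-balanced. There are open sets $\Omega_n\subset D$ and $z_n\in H^1(\Omega_n)$ such that $\mu_{\Omega_n,z_n}\to\mu_S$ weakly and*

$$\limsup|\mu_{\Omega_n,z_n}|_2\le|\mu_S|_2+3\gamma^2,\qquad\limsup\operatorname{res}(\Omega_n,z_n)\le C\gamma,$$

*where $C$ depends only on $\|A\|_\infty$.*

*Proof. Step 1: the periodic cell.* We identify subsets of the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with periodic subsets of $\mathbb R^d$. Let $h_i=i/(N+1)$, $1\le i\le N$. Let $\Gamma_i\subset\mathbb T$ be the union of the $d$ coordinate lines through $(h_i,\dots,h_i)$. For $i<k$, let

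$$I_{ik}=\{(h_k,h_i,r,\dots,r)\mid h_i\le r\le h_k\}.$$

A point lies on $\Gamma_i$ exactly when at least $d-1$ of its coordinates equal $h_i$. Since $d\ge3$, the $\Gamma_i$ are pairwise disjoint. The segments $I_{ik}$ are pairwise disjoint too, and $I_{ik}$ meets $\bigcup_l\Gamma_l$ only at its endpoints, which lie on $\Gamma_i$ and $\Gamma_k$. Denote by $K$ the union of all these lines and segments.

Fix a small $\eta>0$. The compact sets $K+\mathbb Re_l\subset\mathbb T$ have measure zero, again because $d\ge3$. So there are compact sets $Z_l\subset\mathbb T\setminus K$, invariant under translations along $e_l$, with $|Z_l|\ge1-\eta$. Put $Z=Z_1\cap\dots\cap Z_d$.

Let $K_i$ be the compact set formed by the $\Gamma_k$, $k\ne i$, by the segments that do not touch $\Gamma_i$, and by the closed two thirds farthest from $\Gamma_i$ of those that do. The open set $\mathbb T\setminus K_i$ is connected. We can thus choose a connected open set $F_i\subset\mathbb T$ with

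$$\Gamma_i\cup Z_1\cup\dots\cup Z_d\subset F_i,\qquad\bar F_i\cap K_i=\emptyset.$$

Let $G_i$ be the open $\delta$-neighborhood of $\Gamma_i$. We take $\delta$ so small that $G_i\subset F_i$ and that $2\delta$ is less than $1/(N+1)$ and than all the distances $\operatorname{dist}(F_i,K_i)$, $\operatorname{dist}(Z_l,K)$. In particular, $F_i\cap G_k=\emptyset$ for $k\neq i$. Constants depending only on this cell geometry are denoted by $C_\delta$.

*Step 2: the domain and the approximate state.* Let $E_i=E_i^n$ be given by Lemma 4, with $n$ fixed for the moment. For small $\varepsilon>0$, the open sets

$$\Omega_i^\varepsilon=(D\cap\varepsilon G_i)\cup(E_i\cap\varepsilon F_i)$$

are pairwise disjoint. Let $\kappa_{ik}^\varepsilon$ be equal, on each cube of the lattice $\varepsilon\mathbb Z^d$, to the mean of $\kappa_{ik}$. In each cube where $\kappa_{ik}^\varepsilon>0$ we place a bridge. In the variables of the unit cell, this is the open circular cylinder with axis $I_{ik}$, whose length we denote by $\ell$, and with cross-section of measure

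$$a=\varepsilon^2\ell\,\kappa_{ik}^\varepsilon.$$

For small $\varepsilon$, the bridges lie in $D$ and are pairwise disjoint, and their radii in the unit cell are less than $\delta/2$. Let $\Omega^\varepsilon$ be the union of the $\Omega_i^\varepsilon$ and of the bridges.

We set $z^\varepsilon=y_i$ on $\Omega_i^\varepsilon$. On a bridge we set $z^\varepsilon=(1-\varphi)y_i+\varphi y_k$, where the continuous function $\varphi$ of the axial variable is $0$ on the third next to $\Gamma_i$, is $1$ on the third next to $\Gamma_k$, and is affine in between. By the choice of $K_i$, these definitions agree on overlaps. Hence $z^\varepsilon\in H^1(\Omega^\varepsilon)$.

The bridges have total volume $O(\varepsilon^2)$. A middle third has volume $\varepsilon^{d+2}\ell^2\kappa_{ik}^\varepsilon/3$, and there $|\nabla z^\varepsilon|\le3|y_i-y_k|/(\varepsilon\ell)+O(1)$. By (11),

$$\limsup_{\varepsilon\to0}\int_{\rm bridges}|\nabla z^\varepsilon|^2dx\le3\gamma^2. \tag{16}$$

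Define a flux $\sigma^\varepsilon$, column by column, and a source $s^\varepsilon$ by

$$\sigma^\varepsilon e_l=\sum_i\frac{1_{E_i\cap\varepsilon Z_l}}{|Z_l|}\,\sigma_ie_l,\qquad s^\varepsilon=\sum_i\frac{1_{E_i\cap\varepsilon Z_1}}{|Z_1|}\,s_i .$$

Both vanish on the bridges. We have $\Omega^\varepsilon\cap\varepsilon Z=\bigcup_iE_i\cap\varepsilon Z$ and $|\mathbb T\setminus Z|\le d\eta$. Outside the bridges, $z^\varepsilon$, $\nabla z^\varepsilon$, $\sigma^\varepsilon$ and $s^\varepsilon$ are bounded by a constant depending only on $S$. Therefore (10) and (16) give, for large $n$,

$$\limsup_{\varepsilon\to0}\int_{\Omega^\varepsilon}\big(|\nabla z^\varepsilon A-\sigma^\varepsilon|^2+|a_0z^\varepsilon-f-s^\varepsilon|^2\big)dx\le(1+3\|A\|_\infty^2)\gamma^2+C_S\eta, \tag{17}$$

where $C_S$ depends only on $S$ and the data. For the same reasons, if we let successively $\varepsilon\to0$, $n\to\infty$ and $\eta\to0$, then $\mu_{\Omega^\varepsilon,z^\varepsilon}\to\mu_S$ weakly, with the stated bound on the second moments.

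*Step 3: limits of test functions.* Let $\|v^\varepsilon\|_{H^1(\Omega^\varepsilon)}\le1$, and extend $v^\varepsilon$ by zero. By two-scale compactness [All92], there are a subsequence and $\hat v\in L^2(D\times\mathbb T)$ such that

$$\int_Dv^\varepsilon(x)\,\zeta(x)\Psi(x/\varepsilon)\,dx\to\iint\hat v(x,X)\,\zeta(x)\Psi(X)\,dX\,dx$$

for all $\zeta\in C_c^\infty(D)$ and $\Psi\in L^\infty(\mathbb T)$.

Multiply $\varepsilon\nabla v^\varepsilon$ by $\zeta(x)\Psi(x/\varepsilon)$, with $\Psi\in C_c^\infty(G_i)$, and integrate by parts. This shows that $\nabla_X\hat v=0$ in $D\times G_i$. In the same way, $\nabla_X\hat v=0$ in $E_i\times F_i$. As $G_i\subset F_i$ are connected, there is a function $v_i(x)$ with $\hat v=v_i$ on $(D\times G_i)\cup(E_i\times F_i)$.

Let $W\subset\mathbb T$ be compact and invariant along $e_l$. Then $1_{\varepsilon W}$ does not depend on $x_l$, and integration by parts in $x_l$ gives

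$$1_{\varepsilon W}\,v^\varepsilon\rightharpoonup|W|\,v_i,\qquad1_{\varepsilon W}\,\partial_lv^\varepsilon\rightharpoonup|W|\,\partial_lv_i. \tag{18}$$

These convergences hold in $L^2(D)$ if $W\subset G_i$, and in $L^2(E_i)$ if $W\subset F_i$. Taking for $W$ the closed $\delta/2$-neighborhoods of the lines of $\Gamma_i$, we get $v_i\in H^1(D)$ and $\|v_i\|_{H^1(D)}\le C_\delta$. This bound does not depend on $n$. Taking $W=Z_l$, we get

$$\int_{\Omega^\varepsilon}(\sigma^\varepsilon:\nabla v^\varepsilon+s^\varepsilon\cdot v^\varepsilon)\,dx\to\sum_i\int_{E_i}(\sigma_i:\nabla v_i+s_i\cdot v_i)\,dx. \tag{19}$$

*Step 4: the bridges.* Consider a bridge $T$ in the unit cell. Let $B\subset G_i$ and $B'\subset G_k$ be the balls of radius $\delta$ centered at the ends of its axis. Let $U\subset B$ and $U'\subset B'$ be the end pieces of $T$ of length $\delta/2$. We write $v_B$ for the mean of $v$ over $B$, and so on. Integration along the axis gives

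$$\frac a\ell\,|v_U-v_{U'}|^2\le\int_T|\nabla v|^2.$$

The Hölder inequality and the Sobolev–Poincaré inequality in $B$ give

$$\frac{a\delta}2\,|v_U-v_B|^2\le\int_U|v-v_B|^2\le C_\delta\,a^{2/d}\int_B|\nabla v|^2,$$

and the same holds in $B'$. Hence

$$\frac a\ell\,|v_B-v_{B'}|^2\le3\int_T|\nabla v|^2+C_\delta\,a^{2/d}\int_{B\cup B'}|\nabla v|^2 .$$

We rescale this inequality and sum over all the bridges. Regarding the means as functions that are constant on each cube, we obtain

$$\sum_{i<k}\int_D\kappa_{ik}^\varepsilon\,|v_B^\varepsilon-v_{B'}^\varepsilon|^2dx\le3+o(1).$$

By Step 3, $v_B^\varepsilon\rightharpoonup v_i$ and $v_{B'}^\varepsilon\rightharpoonup v_k$ in $L^2_{\rm loc}(D)$, while $\kappa_{ik}^\varepsilon\to\kappa_{ik}$ uniformly. It follows that $\sum\int\kappa_{ik}|v_i-v_k|^2\le3$.

By (12), (15) and the bound $\|v_i\|_{H^1(D)}\le C_\delta$, the limit in (19) is at most $\sqrt3\,\gamma+\eta$ once $n$ is large, independently of the sequence $v^\varepsilon$. Together with (17), this gives

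$$\limsup_{\varepsilon\to0}\operatorname{res}(\Omega^\varepsilon,z^\varepsilon)\le\sqrt3\,\gamma+\eta+\big[(1+3\|A\|_\infty^2)\gamma^2+C_S\eta\big]^{1/2}.$$

A diagonal choice of $\eta$, $n$ and $\varepsilon$ ends the proof. ∎

*Proof of Theorem 1.* The set $\mathcal M_0$ is strongly closed, since $L\phi$ satisfies (3). The set $\mathcal M$ is weakly closed by Lemma 1.

Conversely, let $\mu\in\mathcal M$ and take $\lambda_n$ from Lemma 3. If $\mu\in\mathcal M_0$, take for every $\lambda_n$ the lift of $\mu$. Choose $\gamma_n\to0$ with $\gamma_n^2>\mathcal E(\lambda_n)$. Propositions 1 and 2 give pairs $(\Omega_n,z_n)$ with

$$\mu_{\Omega_n,z_n}\to\mu\ \text{ weakly},\qquad|\mu_{\Omega_n,z_n}|_2\le|\bar\lambda_n|_2+o(1),\qquad\operatorname{res}(\Omega_n,z_n)\to0 .$$

If $\mu\in\mathcal M_0$, the convergence is strong, by the lower semicontinuity of the second moment. We conclude by (7) and Lemma 2. ∎

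*Remark 1.* If $d\ge2m+1$ and the integrands of $J_1,\dots,J_r$ satisfy (3), then the closure of the set of vectors $(J_1(\Omega),\dots,J_r(\Omega))$ is convex. One of these functionals may be the volume.

## 3 A Convex Fixed Domain Formulation

For $\phi\in\mathcal T_+$, we define

$$g_\phi(x)=-\inf_{t,p}\,(j+L\phi)(x,t,p),\qquad\mathcal G(\phi)=-\int_Dg_\phi^+\,dx\in[-\infty,0].$$

The functional $\mathcal G$ is concave, and its evaluation requires no boundary value problem to be solved.

**Theorem 2.** *Let $d\ge2m+1$. If $j$ satisfies (3), then*

$$\inf_\Omega J(\Omega)=\inf_{\mu\in\mathcal M_0}\int j\,d\mu. \tag{20}$$

*If $j$ satisfies (4), then*

$$\inf_\Omega J(\Omega)=\min_{\mu\in\mathcal M}\int j\,d\mu=\sup_{\phi\in\mathcal T_+}\mathcal G(\phi), \tag{21}$$

*and the minimizers in $\mathcal M$ are exactly the weak limits of $\mu_{\Omega_n}$ along minimizing sequences of (1), (2).*

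*Proof.* Everything except the last equality in (21) follows from Theorem 1 and Lemma 1. To prove that equality, we first note that

$$\mathcal G(\phi)=\inf_{\mu\in\mathcal Y}\int(j+L\phi)\,d\mu. \tag{22}$$

The inequality $\le$ follows from the bound on the $x$-marginal. For the converse, take a dense sequence of points $(t_i,p_i)$. At each $x$, put a unit mass at the point, among the first $n$, where $j+L\phi$ is smallest, provided this value is negative. Then use monotone convergence.

By (4), $\mathcal G(c\phi_0)$ is finite for large $c$. So $\mathcal G^*=\sup\mathcal G$ is finite, and (22) gives $\mathcal G^*\le\int j\,d\mu$ for all $\mu\in\mathcal M$.

Let $\mathcal F\subset\mathcal T_+$ be finite and let $\varepsilon>0$. We claim that some $\mu\in\mathcal Y$ satisfies

$$\int j\,d\mu-\mathcal G^*<\varepsilon,\qquad\int L\phi\,d\mu<\varepsilon\quad\forall\phi\in\mathcal F .$$

Otherwise, finite dimensional separation gives nonnegative numbers $c_0$, $c_\phi$ with sum one such that

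$$c_0\Big(\int j\,d\mu-\mathcal G^*\Big)+\sum_{\phi\in\mathcal F}c_\phi\int L\phi\,d\mu\ge\varepsilon\qquad\forall\mu\in\mathcal Y.$$

The choice $\mu=0$ shows that $c_0>0$. By (22), $\mathcal G(\sum c_\phi\phi/c_0)>\mathcal G^*$, a contradiction.

Apply the claim to $\mathcal F\cup\{\phi_0,\dots,\phi_n\}$ with $\varepsilon=1/n$. By Lemma 1, the set

$$\Big\{\mu\in\mathcal Y\ \Big|\ \int j\,d\mu\le\mathcal G^*,\ \ \int L\phi\,d\mu\le0\ \ \forall\phi\in\mathcal F\cup\{\phi_0,\phi_1,\dots\}\Big\}$$

is nonempty and weakly compact. As $\mathcal F$ varies, these sets have the finite intersection property. A common point belongs to $\mathcal M$ and has cost at most $\mathcal G^*$. ∎

*Remark 2.* Replacing $\phi$ by $(1-\varepsilon)\phi+\varepsilon c\phi_0$, with $c$ large, and using concavity, we may restrict the supremum in (21) to strictly monotone $\phi$. For $m=1$, $A$ symmetric and $j=j(x,t)$, the minimization in $p$ is then explicit and gives (6).

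*Remark 3.* Subtracting a multiple of $L\phi_0$ from $j$ does not change the cost on $\mathcal M_0$. After such a subtraction, (21) applies to any integrand $c\,(pA):p+j_0$ with $c$ constant and $j_0$ satisfying (4). This includes gradient tracking for the Laplace operator.

**Corollary 1.** *Let $d\ge2m+1$ and let $j$ satisfy (4). For every open $\Omega\subset D$, the difference $J(\Omega)-\inf J$ equals the infimum over $\phi\in\mathcal T_+$ of*

$$\int_\Omega\big[(j+L\phi)(x,y_\Omega,\nabla y_\Omega)+g_\phi\big]dx+\int_\Omega g_\phi^-\,dx+\int_{D\setminus\Omega}g_\phi^+\,dx. \tag{23}$$

*In particular, $\Omega$ is globally optimal if and only if these three nonnegative terms tend to zero along some sequence in $\mathcal T_+$.*

*Proof.* Since $\mu_\Omega\in\mathcal M_0$, the expression (23) equals $J(\Omega)-\mathcal G(\phi)$. It remains to apply (21). ∎

*Remark 4.* If $\phi$ attains the supremum in (21), every optimal shape satisfies $\{g_\phi>0\}\subset\Omega\subset\{g_\phi\ge0\}$ up to null sets. Thus $g_\phi$ plays the role of the level function of [NT08], but it comes from a concave maximization problem. Multipliers $\phi$ independent of $t$ correspond to the usual adjoint states.

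## 4 Sharpness of the Dimension Condition

The lower bound $\mathcal G(\phi)\le J(\Omega)$ holds in every dimension. For $2\le d\le2m$, however, two sheets may be unable to cross without loss.

**Theorem 3.** *Let $2\le d\le2m$, $A=I$ and $a_0=1$. There are a Lipschitz domain $D$, a bounded load $f$ and an integrand $j$ satisfying (4) such that*

$$\inf_{\mu\in\mathcal M_0}\int j\,d\mu<\inf_\Omega J(\Omega).$$

*For $d=2$ and $m=1$, one may take $j$ independent of $p$ and convex in $t$.*

*Proof.* On $(-3,3)$, let $F=1_{(2,3)}$, and let $\vartheta=1/2$ on $(-1,1)$ and $\vartheta=1$ elsewhere. Let $w$ solve

$$(\vartheta w')'=\vartheta(w-F),\qquad w'(\pm3)=0.$$

The maximum principle gives $0<c:=\min w\le w<1$. So the Lipschitz function $\vartheta w'$ increases strictly on $(-3,2)$ and decreases strictly on $(2,3)$. In particular, it is positive in $(-3,3)$.

Choose $k$ with $1\le k\le m$ and $1\le d-k\le m$. Put

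$$D_1=(-3,3)^k\times(-1,1)^{d-k},\qquad D_2=(-1,1)^k\times(-3,3)^{d-k},$$

$D=D_1\cup D_2$ and $Q=D_1\cap D_2$. Completing vectors by zeros up to length $m$, define

$$y^1=(w(x_1),\dots,w(x_k)),\qquad y^2=-(w(x_{k+1}),\dots,w(x_d)),$$

$$f=(F(x_1),\dots,F(x_k))-(F(x_{k+1}),\dots,F(x_d)),$$

$$\theta_1=1_{D_1}\prod_{l\le k}\vartheta(x_l),\qquad\theta_2=1_{D_2}\prod_{l>k}\vartheta(x_l).$$

Then $\theta_1+\theta_2\le1$. By the Fubini theorem, $\int\theta_i[\nabla y^i:\nabla v+(y^i-f)\cdot v]\,dx=0$ for all $v\in H^1(D_i)$. Hence

$$\mu^*=\sum_{i=1}^2\theta_i\,dx\otimes\delta_{(y^i,\nabla y^i)}\in\mathcal M_0.$$

*The general case.* Let $U_1=(2,3)^k\times(-1,1)^{d-k}$, $U_2=(-1,1)^k\times(2,3)^{d-k}$, $U=U_1\cup U_2$ and

$$j(x,t,p)=\min_{i:\ x\in D_i}\big(|t-y^i(x)|^2+|p-\nabla y^i(x)|^2\big)-1_U(x).$$

The integrand $j-L\phi_0$ satisfies (4) and gives the same costs on $\mathcal M_0$. So it suffices to work with $j$, for which $\int j\,d\mu^*=-|U|$ and $J\ge-|U|$.

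Suppose that $J(\Omega_n)\to-|U|$, and write $u^n=y_{\Omega_n}$. Then $\Omega_n$ splits into disjoint measurable sets $E_i^n\subset D_i$, $i=1,2$, with

$$\int_{E_i^n}\big(|u^n-y^i|^2+|\nabla u^n-\nabla y^i|^2\big)dx\to0,\qquad|U_i\setminus E_i^n|\to0.$$

The first components of $y^1$ and $y^2$ are at least $c$ and at most $-c$, respectively. Take a smooth $\psi$, equal to $0$ on $(-\infty,-c]$ and to $1$ on $[c,\infty)$. Test (2) with $\psi(u^n_1)v$, where $v$ is Lipschitz with compact support in $D_1$. Since $y^i$, $\nabla y^i$ and $f$ are bounded, we get

$$\int_{E_1^n}\big[\nabla y^1:\nabla v+(y^1-f)\cdot v\big]dx=\int_{D_1}(\Sigma_n:\nabla v+r_n\cdot v)\,dx, \tag{24}$$

where $\Sigma_n\to0$ in $L^2$ and $r_n\to0$ in $L^1$.

Choose $v=\zeta\,e_l/(\vartheta w')(x_l)$, with $l\le k$ and $\zeta\in C_c^\infty(D_1)$. The integrand on the left of (24) becomes $\partial_l\zeta/\vartheta(x_l)$. Thus, if $\tilde\theta_1$ is a weak-star limit point of $1_{E_1^n}$, the quotient $\tilde\theta_1/\theta_1$ does not depend on $x_1,\dots,x_k$ in $D_1$. It equals one on $U_1$, so $\tilde\theta_1=\theta_1$. Similarly, $1_{E_2^n}\to\theta_2$ weakly-star.

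In $Q$, the same choice of $v$ shows that $\partial_l1_{E_1^n}$, $l\le k$, is the sum of a sequence tending to zero in $H^{-1}$ and a sequence bounded in $L^1$. It is also bounded in $W^{-1,\infty}$. By Murat's lemma [Eva90], such a sequence is precompact in $H^{-1}_{\rm loc}(Q)$. The same holds for $\partial_l1_{E_2^n}$, $l>k$.

The compensated compactness theorem [Tar79] implies that the product of two weakly convergent sequences in $L^2$ converges, as a distribution, to the product of the limits, provided that for each $l$ the derivative $\partial_l$ of one of the two sequences is precompact in $H^{-1}_{\rm loc}$. Hence $0=1_{E_1^n}1_{E_2^n}\to\theta_1\theta_2=2^{-d}$ in $Q$, a contradiction.

*The case $d=2$, $m=1$.* Let $y_*=y^i$ on $D_i\setminus Q$, and take the tracking cost

$$j(x,t)=1_{D\setminus Q}(x)\big(|t-y_*(x)|^2-1\big).$$

Then $\int j\,d\mu^*=-16$. For any open $\Omega\subset D$ with state $y$, put

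$$\delta:=J(\Omega)+16=|D\setminus(Q\cup\Omega)|+\int_{\Omega\setminus Q}|y-y_*|^2dx.$$

The function $y$ is continuous in $\Omega$. Consider the disjoint open sets

$$P=\{x\in\Omega\mid y>0,\ |x_2|<2\},\qquad P'=\{x\in\Omega\mid y<0,\ |x_1|<2\}.$$

A path in $P$ from $\{x_1<-2\}$ to $\{x_1>2\}$ would meet any path in $P'$ from $\{x_2<-2\}$ to $\{x_2>2\}$. By the symmetry of the data, we may assume that there is no path of the first kind.

Let $W$ be the union of the components of $P$ that meet $\{x_1<-2\}$. Then $f=0$ in $W$. Put $\zeta=\min\{1,(2-|x_2|)^+\}$. As $W$ is a union of components of $\{\zeta^2y^+>0\}$, the function $\zeta^2y^+1_W$ belongs to $H^1(\Omega)$. Using it in (2) and completing the square gives $\int_W\zeta^2y^2\le\int_W|\nabla\zeta|^2y^2$. Since $y_*<0$ where $|x_2|>1$, we infer

$$\int_{\Omega\cap\{x_1<-2\}}(y^+)^2dx\le\int_{\Omega\cap\{1<|x_2|<2\}}(y^+)^2dx\le\delta.$$

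The set $\Omega\cap\{x_1<-2\}$ has measure at least $2-\delta$, and on it $c\le y^++|y-y_*|$. Therefore $c^2(2-\delta)\le4\delta$, that is,

$$J(\Omega)\ge-16+\frac{2c^2}{4+c^2}$$

for every open $\Omega\subset D$. ∎

*Remark 5.* Extend the planar data to $D\times(0,1)\subset\mathbb R^3$, independently of $x_3$. By Theorem 2, the infimum becomes exactly $-16$. Three-dimensional designs thus beat all cylindrical ones by a fixed amount.

## 5 Conclusions

For one load in dimension at least three, and for $m$ loads in dimension at least $2m+1$, the problem (1), (2) has the same value as the linear program (20). Under (4), relaxed optimal designs exist, and the dual problem in (21) measures exactly the distance of any shape from the global minimum. Restricting $\phi$ to a finite dimensional convex family gives a convex program whose value is a guaranteed lower bound. It can be used to assess the output of descent or evolutionary algorithms.

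The results concern the full class of open subsets of $D$. We do not assert that a classical optimal shape or an optimal multiplier exists. Under further geometric constraints, such as a perimeter bound or a prescribed inclusion $E\subset\Omega$, the bounds remain valid, but we do not claim that they are sharp. The description of the attainable measures for $2\le d\le2m$, in particular in the plane, is left open.
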